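\documentclass[journal]{IEEEtran} \onecolumn
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assu}{Assumption}
\renewcommand\thetheorem{\arabic{section}.\arabic{theorem}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\q}{\tilde q}
\newcommand{\ct}{^{\mathsf H}}

\begin{document}
\title{Byzantine-Resilient Federated PCA\\ without a Singular Value Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies federated principal components analysis (PCA) with Byzantine nodes when the covariance matrix need not have a singular value gap. From order $n/\eps^2$ samples in $\mathbb R^n$, each node can find an $r$-dimensional subspace that loses at most $\eps$ variance per component. These subspaces can be nearly orthogonal to one another, and we show that one Byzantine node then defeats the Subspace Median of Singh and Vaswani at every sample size. We ask whether any one-round, communication-efficient method survives. One does, at the price of a factor $1/\eps$ in samples, and this price is unavoidable. For Gaussian data and a constant number of nodes, our algorithm sends $2nr$ numbers per node and needs order $n/\eps^3$ samples. Conversely, every one-round protocol that tolerates one Byzantine node needs order $n/\eps^3$ samples, even with messages of $\eps n^2/\log(1/\eps)$ bits. The usual $n/\eps^2$ returns if the protocol has a second round, if nodes may send $n^2$ numbers, or if the attacker cannot see the good nodes' private coins and messages.
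\end{abstract}

\section{Introduction}
In federated PCA, $L$ nodes hold samples from one distribution and send short summaries to a center, which must output an $r$-dimensional subspace that captures as much variance as possible. Some nodes are Byzantine: they see everything, collude, and may send anything. Singh and Vaswani \cite{SV} gave a simple one-round solution called Subspace Median. Each node sends its top $r$ singular vectors, and the center keeps the subspace whose projection matrix is nearest to the geometric median (GM) of all the projection matrices. Their guarantee needs a gap between the $r$-th and $(r+1)$-th singular values of the covariance matrix.

Without attacks, a gap is needed to identify the principal subspace but not to capture variance. Under attack the gap has a second role. It makes the good nodes agree with each other, and any median relies on such agreement. This suggests the following question. \emph{When the good nodes can each find a good subspace, but need not find the same one, can the center still extract a good subspace from one round of short messages, and how many samples does this take?} We answer it up to constant factors.

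\subsection{Existing Work}
\subsubsection{Byzantine-resilient PCA}
The closest works are \cite{SV} and that of Charisopoulos and Damle \cite{CD}. Both give one-round algorithms with messages of $nr$ numbers, and both guarantees become vacuous as the gap closes. Minsker's GM of covariance estimates \cite{Min} can be used without a gap, but its messages have $n^2$ entries. The flag median \cite{flag} is another median of subspaces, again defined through distances between them. Recent work on resilient representation learning \cite{Toso} uses many rounds and assumes positive curvature at the solution. We know of no earlier gap-free guarantee for one round of short messages under Byzantine attack.

\subsubsection{Gap-free PCA without Byzantine nodes}
Subspace iteration has gap-free guarantees \cite{HMT,MM}, as do several distributed algorithms for honest nodes \cite{KVW,BWZ}. Gap-free PCA with corrupted samples is solved in \cite{JLT,DKPP} by a trusted processor that reads the samples. The variance lost by empirical PCA is analyzed in \cite{RW}.

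\subsubsection{Communication lower bounds}
Strong data processing inequalities are the standard way to show that short messages carry too little information about a parameter \cite{BGM,RYA}. Here a single honest short message already solves the problem, so a different argument is needed.

\subsection{Our Contributions}
We first show that, without a gap, one Byzantine node can make Subspace Median output a subspace with almost no variance (Proposition \ref{fail}).

Our first main result is a remedy. All nodes run the power method from the \emph{same} random start and stop \emph{early}. If the nodes' matrices are within $\delta$ of the target in operator norm, the center loses order $\delta^{2/3}\log n$ variance per component, whatever the spectrum (Theorem \ref{power}). For Gaussian data, a different spectral filter removes the logarithm and needs order $n/\eps^3$ samples per node, for every rank $r$ (Theorem \ref{upper}).

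Our second main result is a matching lower bound (Theorem \ref{lower}). It holds for arbitrary messages and aggregation rules, with shared randomness and unlimited computation. It also shows that a one-round protocol needs order $n^2$ bits to work with $O(n/\eps^2)$ samples. Proposition \ref{escape} shows that the cubic dependence needs all three of its causes: one round, short messages, and an omniscient attacker.

\subsection{Novelty of our algorithmic and proof techniques}
The exponent has a simple explanation. After $T$ power iterations from a common start, each node loses about $1/T$ variance per component, and two good nodes differ by an angle of about $T\delta$. Their disagreement lies in harmless directions. An attacker can deviate by the same angle in a harmful direction, which costs $(T\delta)^2$. The sum of the two losses is at best of order $\delta^{2/3}$.

Several ingredients are borrowed. Hiding inside the honest spread is a known attack idea \cite{BBG}. Using shared coins to make independent runs agree is the idea behind replicable learning \cite{ILPS}. Matrix exponentials and resolvents are applied to random vectors in online PCA \cite{AL,CDST}, and our second filter is modeled on the resolvent regularizer of \cite{ALO}. The new part of the upper bound is a gap-free estimate of how fast a randomly sketched $r$-dimensional subspace moves when the matrix moves (Lemmas \ref{sketch} and \ref{speed}).

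For the lower bound, Byzantine nodes resample their messages conditionally on everyone else's. A protocol that survives this must give an output that can nearly be predicted with any one group of nodes left out. The output is thus a kind of common randomness extracted from correlated data. As in \cite{AC}, strong data processing limits how much of it there can be.

\subsection{Organization}
Sec.~\ref{setup} gives the problem and preliminaries. Sec.~\ref{subest} develops the algorithm. Sec.~\ref{pca} gives the matching bounds for PCA. Proofs are in Secs.~\ref{proofs} and \ref{lbproof}. We conclude in Sec.~\ref{concl}.

\section{Problem set-up, Notation, and Preliminaries}\label{setup}
\subsection{Problem setup}
\begin{assu}[Byzantine nodes]\label{byz}
At most $\tau L$ of the $L$ nodes are Byzantine, where $\tau\le0.4$. They know the data, coins and messages of all nodes, and may send arbitrary messages. The other nodes are called good.
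\end{assu}
This assumption is in force throughout. Our upper bounds in Theorems \ref{power} and \ref{upper} allow the Byzantine set to depend on the data and coins. Our lower bound uses sets fixed in advance.

\subsubsection{Gap-free subspace estimation}
Let $1\le r<n$. For a real symmetric $\Phi$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and a rank-$r$ orthogonal projector $P$, define the excess loss
\[
\Ex_\Phi(P):=\textstyle\sum_{i\le r}\lambda_i-\tr(P\Phi).
\]
There is an unknown $\Phi^*$, scaled so that $0\preceq\Phi^*\preceq I$, and node $\ell$ holds an estimate $\Phi_\ell\succeq0$. Write $\Ex:=\Ex_{\Phi^*}$. The center outputs a real rank-$r$ projector $P_{out}=U_{out}U_{out}^\top$. We call it \emph{$\eps$-accurate} if $\Ex(P_{out})\le r\eps$.

\subsubsection{Gap-free PCA}
Node $\ell$ holds an $n\times\q$ matrix $D_\ell$ of i.i.d.\ zero-mean samples with covariance $\Phi^*$, and $\Phi_\ell=D_\ell D_\ell^\top/\q$. We assume $\q\ge n$ and put $q=L\q$. Here $\Ex$ is the excess mean squared reconstruction error.

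\subsubsection{One-round protocols}
Each node sends one message, computed from its data, its private coins, and shared coins. All coins are independent of the data. The center computes $U_{out}$ from the messages, the shared coins and its own coins.

\subsection{Notation}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $A\ct$ for the conjugate transpose, and $P^\perp=I-P$. A symmetric $X$ has positive and negative parts $X_\pm\succeq0$, and $|X|=X_++X_-$. The letters $c,C$ denote positive numerical constants that may change from use to use.

\subsection{The excess loss}
Let $P$ be a rank-$r$ orthogonal projector on $\mathbb R^n$ or $\mathbb C^n$, and let $\pi_i$ be its diagonal entries in an eigenbasis of $\Phi$. Since $\sum_i\pi_i=r$,
\[
\mu:=\textstyle\sum_{i\le r}(1-\pi_i)=\sum_{j>r}\pi_j\le r .
\]
Hence, for every real $\theta$ (see also \cite{RW}),
\begin{equation}\label{ex1}
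\Ex_\Phi(P)=\textstyle\sum_{i\le r}(\lambda_i-\theta)(1-\pi_i)+\sum_{j>r}(\theta-\lambda_j)\pi_j .
\end{equation}
Take $\theta=\lambda_r$, let $X=\Phi-\lambda_rI$, and let $P_\Phi$ project onto the first $r$ eigenvectors. Then
\begin{equation}\label{ex2}
\Ex_\Phi(P)=\tr(X_+P^\perp)+\tr(X_-P)=\big\||X|^{1/2}(P-P_\Phi)\big\|_F^2 .
\end{equation}
In particular $\sqrt{\Ex(P)}$ is 1-Lipschitz in the Frobenius norm. By Weyl's inequality,
\begin{equation}\label{ex3}
|\Ex_\Phi(P)-\Ex_{\Phi'}(P)|\le 2r\|\Phi-\Phi'\| .
\end{equation}

\subsection{The medoid and other tools}
Given $L$ points of a metric space, give each the least radius of a closed ball around it that contains more than $L/2$ of the points. A \emph{medoid} is a point with the smallest such radius \cite{NY}. This rule is also used in \cite{CD}.

\begin{fact}\label{medoid}
If more than $L/2$ of the points are within $\rho$ of some $x$, then the medoid is within $3\rho$ of $x$.
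\end{fact}
Indeed, each of these points has radius at most $2\rho$, and the medoid's ball contains one of them. We also use the following published results.

\begin{claim}\label{tools}
\begin{enumerate}
\item[(a)] \cite{DS} If $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix all lie within $\sqrt k+t$ of $\sqrt m$, w.p.\ at least $1-2e^{-t^2/2}$.
\item[(b)] \cite[Ch.~V]{Bha} Let $h$ be $C^1$ and let $A(t)$ be symmetric and differentiable at $t$, with eigenvalues $x_i$. In an eigenbasis of $A(t)$, the derivative of $h(A(t))$ has entries $\frac{h(x_i)-h(x_j)}{x_i-x_j}\dot A_{ij}$. The quotient means $h'(x_i)$ if $x_i=x_j$.
\item[(c)] \cite[Ch.~5]{Mec} If $O$ is uniform on $SO(n)$, $n\ge3$, and $F$ is 1-Lipschitz in the Frobenius norm, then $\Pr(F(O)\ge\E F+t)\le e^{-cnt^2}$.
\item[(d)] \cite{EC,AGKN} If $\Theta,Y$ are jointly Gaussian vectors with largest canonical correlation $\varrho$, and $\Theta\to Y\to z$ is a Markov chain, then $I(z;\Theta)\le\varrho^2I(z;Y)$.
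\end{enumerate}
\end{claim}
Part (d) combines the scalar inequality of \cite{EC} with the tensorization property in \cite{AGKN}.

\section{Resilient Federated Subspace Estimation without a Gap}\label{subest}
\subsection{Why Subspace Median needs a gap}
\begin{prop}\label{fail}
Let $L\ge3$ and $r\le cn/L^4$. Let the data be Gaussian, with $\Phi^*$ a projector of rank $\lfloor n/2\rfloor$. For every $\q\ge n$, w.p.\ at least $0.99$, one Byzantine node can make Subspace Median (with the exact GM) return an output with
\[
\Ex(P_{out})\ge r\,(1-CL^4r/n).
\]
This holds if the nodes use the exact SVD, and also if they run the power method from independent Gaussian starts.
\end{prop}
\begin{proof} See Sec.~\ref{pf_props}. \end{proof}
The largest possible loss is $r$, so nearly all the variance is lost. This does not contradict \cite{SV}, whose theorems assume a gap.

\subsection{Proposed solution: Filtered Subspace Median}
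A \emph{filter} maps $\Phi$ to a positive definite matrix $H(\Phi)$ with the same eigenvectors. In Algorithm \ref{alg}, all nodes apply their filtered matrices to one shared random matrix $G$. We take $G$ complex because this makes the sketch less likely to be nearly singular. The last step returns to a real subspace. Each node sends $2nr$ real numbers. The center takes time $O(L^2nr^2)$ and forms no $n\times n$ matrix.

\begin{algorithm}[h]
\caption{Filtered Subspace Median}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Shared:} a filter $H$, and $G\in\mathbb C^{n\times r}$ with i.i.d.\ standard complex Gaussian entries.
\STATE \underline{\textbf{Nodes $\ell=1,\dots,L$}}
\STATE Send an orthonormal basis $U_\ell$ of the column span of $H(\Phi_\ell)G$.
\STATE \underline{\textbf{Central Server}}
\STATE Orthonormalize each received matrix, completing it to $r$ columns if needed.
\STATE Find the medoid $UU\ct$ of the $U_\ell U_\ell\ct$, using $\|U_\ell U_\ell\ct-U_jU_j\ct\|_F^2=2r-2\|U_\ell\ct U_j\|_F^2$.
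\STATE Output the top $r$ left singular vectors $U_{out}$ of the real matrix $[\operatorname{Re}U,\ \operatorname{Im}U]$.
\end{algorithmic}
\end{algorithm}

Let $P(\Phi)$ denote the projector onto the span of $H(\Phi)G$. The next lemma shows that disagreement between the nodes enters the loss only through its square.

\begin{lemma}\label{key}
Let $P_0$ be a random rank-$r$ projector on $\mathbb C^n$ with $\E\,\Ex(P_0)\le\alpha$ and $\E\|P(\Phi_\ell)-P_0\|_F\le\rho$ for all $\ell$. Let $0<p<1$. Then, w.p.\ at least $1-p$, under every attack,
\[
\Ex(P_{out})\le Cp^{-2}(\alpha+\rho^2).
\]
\end{lemma}
\begin{proof} See Sec.~\ref{pf_key}. \end{proof}

\begin{theorem}[Power filter]\label{power}
Let $0<\delta\le1$ and suppose that $\|\Phi_\ell-\Phi^*\|\le\delta$ for all $\ell$. Run Algorithm \ref{alg} with $H(\Phi)=(I+\Phi)^T$, where $T=\lceil\delta^{-2/3}\rceil$. Then, w.p.\ at least $1-p$,
\[
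\Ex(P_{out})\le Cp^{-2}\,r\,\delta^{2/3}\log n .
\]
\end{theorem}
\begin{proof} See Sec.~\ref{pf_power}. \end{proof}
Each node simply runs $T$ steps of the shifted block power method. If the Byzantine set is fixed, the hypothesis is needed only at the good nodes, since the other matrices are never used.

\section{Application: Resilient federated PCA without a Gap}\label{pca}
For the sub-Gaussian data of \cite{SV} with parameter $K$, the hypothesis of Theorem \ref{power} holds with $\delta=CK^2\sqrt{n/\q}$, w.p.\ at least $1-2Le^{-n}$ \cite[Sec.~4.7]{Ver}. For constant $p$, it follows that $\q\ge CK^4n\log^3n/\eps^3$ samples give an $\eps$-accurate output. For Gaussian data we determine the exact order.

\subsection{An optimal filter}
Let $\psi(x)=x+\sqrt{1+x^2}$ and fix $a>0$. The \emph{hyperbolic filter} is
\begin{equation}\label{hyp}
H(\Phi)=\psi\Big(\frac{\Phi-\theta I}{a}\Big),\qquad\text{where }\theta=\theta(\Phi)\text{ solves }\ \sum_{j>r}h_j^2+rh_{r+1}^2=r .
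\end{equation}
Here $h_j=\psi((\lambda_j-\theta)/a)$. The left side of the equation decreases strictly from $\infty$ to $0$ as $\theta$ increases, so $\theta$ is unique and can be found by bisection. Far below $\theta$, the filter behaves like the resolvent $\frac a2(\theta I-\Phi)^{-1}$.

\begin{theorem}[Upper bound]\label{upper}
Let the data be Gaussian. Run Algorithm \ref{alg} with the filter \eqref{hyp} and $a=\sqrt{r/n}\,(n/\q)^{1/3}$. Then, w.p.\ at least $1-p$,
\[
\Ex(P_{out})\le Cp^{-2}\,r\,(n/\q)^{1/3}.
\]
\end{theorem}
\begin{proof} See Sec.~\ref{pf_upper}. \end{proof}

\begin{remark}[Bits]\label{bits}
Changing $U_\ell$ by $\eta$ in Frobenius norm moves its projector by at most $\sqrt2\eta$. Rounding each entry to precision $cp\sqrt{\eps/n}$ therefore adds at most $r\eps/2$ to the bound of Lemma \ref{key}, after doubling its constant. For constant $p$, messages of $O(nr\log(n/\eps))$ bits suffice.
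\end{remark}

\subsection{A lower bound for all one-round protocols}
Let $\phi(x)=x\log(1+1/x)$. This function is increasing and concave, and $\phi(x)\to0$ as $x\to0$.

\begin{theorem}[Lower bound]\label{lower}
Let $\tau L$ be a positive integer, and let $n\ge C\log L$, $r\le cn$, $\eps\le c$ and $b\ge n$. Consider a one-round protocol whose messages lie in $\{0,1\}^b$. Suppose it is $\eps$-accurate w.p.\ at least $1-\tau/10$, for Gaussian data with every covariance $\Phi^*\preceq I$ and under every attack. Then
\[
q\ \ge\ \frac{c\,\tau\,n}{\eps^2\big(\eps+\phi(Lb/n^2)\big)} .
\]
\end{theorem}
\begin{proof} See Sec.~\ref{lbproof}. \end{proof}
The attack in the proof reads only the shared coins and the good nodes' messages. Some restriction on the failure probability is necessary against a fixed Byzantine set, because a randomly chosen node is good w.p.\ $1-\tau$.

As in \cite{SV}, we now treat $L$ as a constant. If $b\le\eps n^2/\log(1/\eps)$, then $\phi(Lb/n^2)\le CL\eps$. Theorems \ref{upper} and \ref{lower} and Remark \ref{bits} give the answer to our question.

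\begin{cor}\label{tight}
Fix $L$, an integer $\tau L$ with $1\le\tau L\le0.4L$, and a failure probability $p\le\tau/10$. Let $\eps\le c$, let $n$ be large, and let
\[
C_pnr\log(n/\eps)\ \le\ b\ \le\ \eps n^2/\log(1/\eps),
\]
where $C_p$ depends only on $p$. The least $\q$ at which a one-round protocol with $b$-bit messages can be $\eps$-accurate for Gaussian PCA is $\Theta(n/\eps^3)$.
\end{cor}
Theorem \ref{lower} also shows that $\q=O(n/\eps^2)$, as $\eps\to0$, forces $b=\Omega(n^2)$.

\subsection{Discussion and Comparisons}
Relaxing any one feature of the model restores a loss that is linear in $\delta$, and hence the sample size $O(n/\eps^2)$.

\begin{prop}\label{escape}
Suppose that $\|\Phi_\ell-\Phi^*\|\le\delta$ for all $\ell$. Then $\Ex(P_{out})\le18r\delta$ can be achieved in each of these ways:
\begin{enumerate}
\item[(i)] in one round, with $n^2$ numbers per node;
\item[(ii)] in two rounds, with each node sending $nr+L$ numbers and receiving $Lnr$;
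\item[(iii)] in one round, with $n(r+C\log(2L/p))$ numbers per node and w.p.\ at least $1-p$, if the Byzantine set and its messages are independent of the good nodes' private coins.
\end{enumerate}
\end{prop}
\begin{proof} See Sec.~\ref{pf_props}. \end{proof}
Case (iii) includes data poisoning. So the distinction drawn in \cite{SV} between poisoning and Byzantine attacks changes the exponent of the sample complexity. Table \ref{tab} summarizes the comparison.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Method} & \textbf{Rounds} & \textbf{Sent per node} & \textbf{Samples per node}\\ \hline
Subspace Median \cite{SV} & 1 & $nr$ & fails for every $\q$\\ \hline
Power filter (proposed) & 1 & $2nr$ & $O(n\log^3n/\eps^3)$\\ \hline
Hyperbolic filter (proposed) & 1 & $2nr$ & $O(n/\eps^3)$\\ \hline
Any protocol & 1 & $\le\eps n^2/\log(1/\eps)$ bits & $\Omega(n/\eps^3)$\\ \hline
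Medoid of covariance estimates & 1 & $n^2$ & $O(n/\eps^2)$\\ \hline
Validation round & 2 & $nr+L$ & $O(n/\eps^2)$\\ \hline
Data poisoning only, or no attack & 1 & $O(nr)$ & $O(n/\eps^2)$\\ \hline
\end{tabular}
\caption{Gap-free Gaussian PCA with constant $L$ and constant failure probability.}\label{tab}
\end{table}

\section{Proofs of the Upper Bounds and the Propositions}\label{proofs}
\subsection{Two lemmas on randomly sketched subspaces}
Fix a real positive definite $H$ with eigenvalues $h_1\ge\dots\ge h_n$. We work in a real eigenbasis of $H$, which does not change the law of $G$. Let $P$ project onto the span of $HG$, let $\pi_j=P_{jj}$, and define
\[
R:=\|P^\perp H\|_F^2=\textstyle\sum_ih_i^2(1-\pi_i),\qquad \xi_j:=R\,\pi_j/h_j^2 .
\]
The point of the first lemma is that $\xi_j$ is of order $r$, however ill-conditioned $H$ is.

\begin{lemma}\label{sketch}
\begin{enumerate}
\item[(a)] For fixed $w_j\ge0$, we have $\E(\sum_jw_j\xi_j)^{1/2}\le C(r\sum_jw_j)^{1/2}$.
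\item[(b)] $\E\max_j\xi_j^{1/2}\le C\sqrt{r\log n}$.
\item[(c)] If $m:=\sum_{j>r}h_j^2-rh_{r+1}^2>0$, then $\E(\sum_j\pi_j/h_j^2)^{1/2}\le\sqrt{nr/m}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S=G\ct H^2G$, $\nu=\tr S^{-1}$ and $\chi_j=\pi_j/(h_j^2\nu)$. Then $\xi_j=R\nu\chi_j$. We repeatedly use that, for a standard complex Gaussian vector $g$ and a fixed $A\ne0$, the ratio $\|Ag\|^2/\|A\|_F^2$ is a convex combination of independent $\mathrm{Exp}(1)$ variables.

\emph{Bound on $\chi_j$.} Let $g_j\ct$ be row $j$ of $G$. The matrix $S_j=S-h_j^2g_jg_j\ct$ is independent of $g_j$, and is a.s.\ invertible because $r<n$. Put $t=g_j\ct S_j^{-1}g_j$. The Sherman--Morrison formula gives $\pi_j=h_j^2t/(1+h_j^2t)$. Since $g_jg_j\ct\preceq tS_j$, we have $S\preceq(1+h_j^2t)S_j$, and so $\nu\ge\tr S_j^{-1}/(1+h_j^2t)$. Thus $\chi_j\le t/\tr S_j^{-1}$. Conditioning on $S_j$ and using Jensen's inequality,
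\begin{equation}\label{chi}
\E\chi_j\le1,\qquad \E e^{\chi_j/2}\le2 .
\end{equation}

\emph{Bound on $R\nu$.} Let $g$ be the first column of $G$, let $P_-$ project onto the span of the other $r-1$ columns of $HG$, and let $A=P_-^\perp H$. Then $(S^{-1})_{11}=1/\|Ag\|^2$ and $R\le\|A\|_F^2$, and $g$ is independent of $A$. By convexity of $x^{-3/4}$,
\[
\E\big(R\,(S^{-1})_{11}\big)^{3/4}\le\Gamma(1/4).
\]
Now multiply $G$ on the right by an independent uniform unitary matrix. This preserves the law of $G$ and the value of $R$, and it turns $(S^{-1})_{11}$ into $v\ct S^{-1}v$, with $v$ uniform on the unit sphere of $\mathbb C^r$. In an eigenbasis of $S$, the ratio $v\ct S^{-1}v/\nu$ is a convex combination of the $|v_k|^2$. By concavity of $x^{3/4}$,
\[
\E_v(v\ct S^{-1}v)^{3/4}\ge\nu^{3/4}\,\E|v_1|^{3/2}\ge c(\nu/r)^{3/4}.
\]
Therefore $\E(R\nu)^{3/4}\le Cr^{3/4}$.

\emph{Parts (a) and (b).} H\"older's inequality now gives $\E\sqrt{R\nu Z}\le C\sqrt r\,(\E Z^{3/2})^{1/3}$ for every $Z\ge0$. Apply this with $Z=\sum_jw_j\chi_j$ and with $Z=\max_j\chi_j$, and use \eqref{chi}.

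\emph{Part (c).} Deleting the first $r$ rows of $HG$ can only increase $\nu$. After this deletion, each diagonal entry of $S^{-1}$ has the form $1/\|Ag\|^2$ as above. The squared singular values $a_i$ of $A$ satisfy $a_i\le\bar a:=h_{r+1}^2$ and $\sum_ia_i\ge\sum_{j>r}h_j^2-(r-1)\bar a=m+\bar a$. Since $1+ta_i\ge(1+t\bar a)^{a_i/\bar a}$,
\[
\E_g\frac1{\|Ag\|^2}=\int_0^\infty\prod_i(1+ta_i)^{-1}dt\le\int_0^\infty(1+t\bar a)^{-1-m/\bar a}dt=\frac1m .
\]
So $\E\nu\le r/m$. Finally $\sum_j\pi_j/h_j^2=\nu\sum_j\chi_j$, and Cauchy--Schwarz with \eqref{chi} gives the claim.
\end{proof}

\begin{lemma}\label{speed}
Let $H(t)$ be a path of real positive definite matrices that does not depend on $G$ and is differentiable at $t$. In an eigenbasis of $H=H(t)$, let $B=\dot HH^{-1}$ and
\[
Q:=\textstyle\sum_jB_{jj}^2\pi_j+\sum_{i\ne j}B_{ij}^2(1-\pi_i)\pi_j .
\]
Then $\E_G\|\dot P\|_F\le2\,\E_G\sqrt Q$.
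\end{lemma}
\begin{proof}
The derivative of $HG$ is $B\,HG$. Hence $\dot P=P^\perp BP+(P^\perp BP)\ct$ and $\|\dot P\|_F=\sqrt2\|P^\perp BP\|_F$. Let $D$ be diagonal with independent uniform signs $d_i$. Replacing $G$ by $DG$ preserves its law and replaces $P$ by $DPD$. So $\|P^\perp BP\|_F$ has the same law as $\|P^\perp DBDP\|_F$. Now
\[
DBD=\operatorname{diag}(B)+\textstyle\sum_{i<j}d_id_j(B_{ij}e_ie_j^\top+B_{ji}e_je_i^\top).
\]
The variables $1$ and $d_id_j$, $i<j$, are orthonormal, and $\|P^\perp e_ie_j^\top P\|_F^2=(1-\pi_i)\pi_j$. Thus $\E_D\|P^\perp DBDP\|_F^2\le2Q$. Jensen's inequality finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{key}}\label{pf_key}
By Markov's inequality, w.p.\ at least $1-p$,
\[
\Ex(P_0)\le2\alpha/p\qquad\text{and}\qquad\tfrac1L\textstyle\sum_\ell\|P(\Phi_\ell)-P_0\|_F\le2\rho/p .
\]
Then at most $L/20$ of these distances exceed $40\rho/p$. Whichever nodes are Byzantine, at least $0.55L$ of the received projectors are within $40\rho/p$ of $P_0$. By Fact \ref{medoid}, the medoid $P=UU\ct$ is within $120\rho/p$ of $P_0$. By \eqref{ex2},
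\[
\sqrt{\Ex(P)}\le\sqrt{2\alpha/p}+120\rho/p .
\]

It remains to analyze the last step of the algorithm. The output $P_{out}$ projects onto the top $r$ eigenvectors of $M=\operatorname{Re}P=(P+\overline P)/2$. Since $P/2\preceq M\preceq(P+I)/2$, we have $\lambda_r(M)\ge1/2\ge\lambda_{r+1}(M)$. Hence $P_{out}\preceq2M$ and $P_{out}^\perp\preceq2(I-M)$. The matrices $X_\pm$ in \eqref{ex2} are real, so replacing $P$ by $M$ does not change the two traces there. Therefore $\Ex(P_{out})\le2\,\Ex(P)$. \qed

\subsection{Proof of Theorem \ref{power}}\label{pf_power}
We apply Lemma \ref{key} with $P_0=P(\Phi^*)$.

\emph{Loss.} Work in an eigenbasis of $\Phi^*$. If $\mu=0$ the loss is zero. Otherwise \eqref{ex1} gives
\[
\Ex(P_0)=\frac1\mu\sum_{i\le r<j}(1-\pi_i)\pi_j(\lambda_i-\lambda_j).
\]
For $0\le\lambda_j\le\lambda_i\le1$ we have $\lambda_i-\lambda_j\le T^{-1}\log(h_i^2/h_j^2)$. The weights $(1-\pi_i)\pi_j/\mu^2$ sum to one. By Jensen's inequality and $-2\mu\log\mu\le1$,
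\[
\Ex(P_0)\le\frac\mu T\log\frac{\sum_j\xi_j}{\mu^2}\le\frac{1+2r\log\big(1+(\sum_j\xi_j)^{1/2}\big)}T .
\]
Lemma \ref{sketch}(a) and Jensen's inequality let us take $\alpha=Cr\log n/T$.

\emph{Disagreement.} Let $E=\Phi_\ell-\Phi^*$ and follow the path $\Phi^*+tE\succeq0$, $0\le t\le1$. The function $h(\lambda)=(1+\lambda)^T$ satisfies $0\le h'\le Th$ on $[0,\infty)$. By Claim \ref{tools}(b), $|B_{ij}|\le T|E_{ij}|\max(1,h_i/h_j)$. Every row and column of $E$ has norm at most $\delta$, so
\[
Q\le T^2\sum_{i,j}E_{ij}^2\Big(\pi_j+h_i^2(1-\pi_i)\frac{\xi_j}R\Big)\le T^2\delta^2\big(r+\max_j\xi_j\big).
\]
Use Lemmas \ref{speed} and \ref{sketch}(b) and integrate over $t$. This lets us take $\rho=CT\delta\sqrt{r\log n}$. With $T=\lceil\delta^{-2/3}\rceil$, both $\alpha$ and $\rho^2$ are at most $Cr\delta^{2/3}\log n$. \qed

\subsection{Proof of Theorem \ref{upper}}\label{pf_upper}
We apply Lemma \ref{key} with $P_0=P(\Phi_0)$, where $\Phi_0$ is the covariance estimate of an extra, imaginary node. From \eqref{hyp},
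\begin{equation}\label{hid}
\lambda_i-\theta=\frac a2\Big(h_i-\frac1{h_i}\Big),\qquad \sum_{j>r}h_j^2\le r,\qquad\sum_{j:\,h_j<1}h_j^2\le2r .
\end{equation}

\emph{Loss.} Condition on $\Phi_0$. By \eqref{ex1}, \eqref{hid} and Cauchy--Schwarz,
\[
\frac2a\,\Ex_{\Phi_0}(P_0)\le\sum_{i\le r}h_i(1-\pi_i)+\sum_{j>r}\frac{\pi_j}{h_j}\le\sqrt{R\mu}+\Big(\mu\sum_j\frac{\pi_j}{h_j^2}\Big)^{1/2}.
\]
Since $R\mu=\sum_{j>r}h_j^2\xi_j$, the first term on the right has mean at most $Cr$, by Lemma \ref{sketch}(a). For the second term there are two cases.
\begin{itemize}
\item If $h_{r+1}^2\ge1/4$, then $\mu=\sum_{i\le r}(1-\pi_i)\le4R$. The term is at most $2(\sum_j\xi_j)^{1/2}$, whose mean is at most $C\sqrt{nr}$.
\item If $h_{r+1}^2<1/4$, then $m=r-2rh_{r+1}^2>r/2$. By $\mu\le r$ and Lemma \ref{sketch}(c), the mean is at most $\sqrt{2nr}$.
\end{itemize}
Claim \ref{tools}(a) gives $\E\|\Phi_0-\Phi^*\|\le C\sqrt{n/\q}$. With \eqref{ex3}, we may take
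\begin{equation}\label{alpha}
\alpha=Ca\sqrt{nr}+Cr\sqrt{n/\q}.
\end{equation}

\emph{Disagreement.} We use the Maurey--Pisier rotation \cite{Pis}. For $Z\in\mathbb R^{n\times\q}$, let $\Phi[Z]=\Phi^{*1/2}ZZ^\top\Phi^{*1/2}/\q$. Write $\Phi_0=\Phi[Z]$ and $\Phi_\ell=\Phi[Z']$ with independent standard Gaussian $Z,Z'$. Let $Z_t=Z\cos t+Z'\sin t$ for $0\le t\le\pi/2$. At each $t$, the matrices $Z_t$ and $\dot Z_t$ are independent and standard Gaussian.

The threshold $\theta$ is nondecreasing in each ordered eigenvalue, and $\theta(\Phi+xI)=\theta(\Phi)+x$. By Weyl's inequality it is 1-Lipschitz in the operator norm. So $t\mapsto P(\Phi[Z_t])$ is a.s.\ Lipschitz. Also $Z\mapsto\theta(\Phi[Z])$ is differentiable almost everywhere, with gradient of Frobenius norm at most $2\sqrt{\|\Phi[Z]\|/\q}$. The same gradient bound holds for $x^\top\Phi[Z]y$ with fixed unit vectors $x,y$.

Fix $t$, condition on $Z_t$, and work in an eigenbasis of $\Phi=\Phi[Z_t]$. By the gradient bounds, $\dot\theta$ and each $\dot\Phi_{ij}$ have conditional second moment at most $\omega:=4\|\Phi\|/\q$. By Claim \ref{tools}(b) and the first identity in \eqref{hid},
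\[
B_{ij}=\frac2a\cdot\frac{h_i}{1+h_ih_j}\,(\dot\Phi-\dot\theta I)_{ij}.
\]
The fraction $h_i/(1+h_ih_j)$ is at most $\min(h_i,1/h_j)$, and at most $1/2$ when $i=j$. Averaging over $\dot Z_t$ alone,
\[
\E_{\dot Z_t}Q\le\frac{4\omega}{a^2}\Big(r+\sum_{i,j}\min(h_i^2,h_j^{-2})(1-\pi_i)\pi_j\Big).
\]
In the double sum, the terms with $i>r$ total at most $r^2$, by \eqref{hid}. The terms with $i\le r$ and $h_j\ge1$ total at most $r^2$. The remaining terms total at most $\sum_{j:h_j<1}R\pi_j=\sum_{j:h_j<1}h_j^2\xi_j$. Lemma \ref{speed}, Jensen's inequality, Lemma \ref{sketch}(a) and \eqref{hid} now give
\[
\E\big[\|\dot P\|_F\,\big|\,Z_t\big]\le Cr\sqrt\omega/a .
\]
Since $\q\ge n$, we have $\E\|\Phi\|\le C$. Integrating over $t$, we may take $\rho=Cr/(a\sqrt{\q})$. For the stated $a$, both $\rho^2$ and \eqref{alpha} are at most $Cr(n/\q)^{1/3}$. \qed

\subsection{Proofs of Propositions \ref{fail} and \ref{escape}}\label{pf_props}
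\begin{proof}[Proof of Proposition \ref{fail}]
Let $d=\lfloor n/2\rfloor$. By rotation invariance, the good nodes' projectors $P_\ell=U_\ell U_\ell^\top$ are independent and uniform within the range of $\Phi^*$. So $\E\tr(P_jP_\ell)=r^2/d$ for $j\ne\ell$. Put $\eta=10L\sqrt{r/d}$; the bound on $r$ gives $L\eta\le0.1$. By Markov's inequality, w.p.\ at least $0.99$, all distinct good $j,\ell$ satisfy $\tr(P_jP_\ell)=\|U_j^\top U_\ell\|_F^2\le\eta^2r$.

Let $V$ be the sum of the good $U_\ell$, and let $V_0$ have $r$ orthonormal columns in the kernel of $\Phi^*$. The Byzantine node sends the span of $Z=V_0+2\eta V$, with projector $P_{byz}$. We have $I\preceq Z^\top Z\preceq1.04I$, and $\|U_j^\top V\|_F\ge0.9\sqrt r$ for each good $j$. Therefore
\[
\tr(P_{byz}P_j)\ge3\eta^2r,\qquad\tr(P_{byz}\Phi^*)\le4\eta^2\|V\|_F^2\le CL^4r^2/n .
\]

It remains to show that $P_{byz}$ is selected. Fix a good $\ell$, and consider the hyperplane that bisects the segment from $P_{byz}$ to $P_\ell$. By the first inequality, every other good $P_j$ lies strictly on the side of $P_{byz}$. If the GM were strictly on the side of $P_\ell$, reflecting it would preserve the sum of its distances to $P_{byz}$ and $P_\ell$, and shorten all its other distances. If it were on the hyperplane, the sum of distances would have negative derivative in the direction $P_{byz}-P_\ell$. Both are impossible, so the GM is strictly closer to $P_{byz}$ than to $P_\ell$.
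\end{proof}

\begin{proof}[Proof of Proposition \ref{escape}]
For (i), the operator-norm medoid of the received symmetric matrices is within $3\delta$ of $\Phi^*$. Output its top $r$ eigenvectors and use \eqref{ex3}.

For (ii) and (iii), each node sends a basis for its top-$r$ projector $P_\ell$. By \eqref{ex3}, good candidates have $\Ex(P_\ell)\le2r\delta$. Suppose that the center has scores $e_{\ell j}$ that, for good $\ell$ and all $j$, are within a factor 2 of $\Ex_{\Phi_\ell}(P_j)$. It outputs the $P_j$ with the least median score over $\ell$. A good candidate has median score at most $8r\delta$. So the winner has $e_{\ell j}\le8r\delta$ for some good $\ell$, which gives $\Ex(P_j)\le18r\delta$.

In (ii), the center broadcasts the candidates and the nodes return the scores. In (iii), node $\ell$ also sends $F_\ell=\Omega_\ell|\Phi_\ell-\lambda_r(\Phi_\ell)I|^{1/2}$, where $\Omega_\ell$ is a private $k\times n$ matrix of i.i.d.\ $N(0,1/k)$ entries. The center sets $e_{\ell j}=\|F_\ell(P_j-P_\ell)\|_F^2$. The candidates are independent of the good nodes' $\Omega_\ell$. By \eqref{ex2} and Bernstein's inequality, each required score is within a factor 2 w.p.\ at least $1-2e^{-ck}$. Take $k$ of order $\log(2L/p)$ and use a union bound.
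\end{proof}

\section{Proof of the Lower Bound, Theorem \ref{lower}}\label{lbproof}
We draw $\Phi^*$ from a prior and form a noisy copy $z$ of one output vector. Resilience bounds from above the information that $z$ carries about $\Phi^*$, and accuracy bounds it from below.

\subsection{The prior}
\begin{lemma}\label{angles}
There is a constant $c_0>0$ with the following property for all large $n$. Let $\Pi,\Pi'$ be independent uniform projectors of rank $2d$ on $\mathbb R^n$, where $d=\lfloor c_0n\rfloor$. For every integer $k\ge1$, the probability that $\Pi+\Pi'$ has at least $k$ eigenvalues above $3/2$ is at most $e^{-cnk}$.
\end{lemma}
\begin{proof}
The eigenvalues of $\Pi+\Pi'$ above 1 are $1+\sigma_i$, where the $\sigma_i$ are distributed as the singular values of a $2d\times2d$ corner of a uniform $O\in SO(n)$. We may assume $k\le2d$. Apply Claim \ref{tools}(c) to $x^\top Oy$, with $x,y$ in $1/4$-nets of the unit sphere of $\mathbb R^{2d}$. This gives $\E\sigma_1\le C\sqrt{d/n}\le1/4$ when $c_0$ is small. The function $F=(\sum_{i\le k}\sigma_i^2)^{1/2}$ is 1-Lipschitz in $O$ and has mean at most $\sqrt k/4$. The event in question forces $F>\sqrt k/2$. Apply Claim \ref{tools}(c) again.
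\end{proof}

Let $s=20\eps$. We may assume $s\le1/100$ and $r\le d/16$. Draw $O$ uniformly from $SO(n)$. Independently, draw $\Theta\in\mathbb R^{d\times d}$ with i.i.d.\ $N(0,s^2/d)$ entries. Each sample is
\[
\tfrac1{\sqrt2}\,O\,(x,y,0),\qquad y=\Theta x+w,\qquad x,w\sim N(0,I_d)\ \text{independent}.
\]
Given $(O,\Theta)$, this is a centered Gaussian vector. Let $\Phi^*$ be its covariance, and let $\Pi$ project onto the range of $\Phi^*$, which is spanned by the first $2d$ columns of $O$. Put
\[
W=O\begin{pmatrix}0&\Theta^\top&0\\ \Theta&0&0\\0&0&0\end{pmatrix}O^\top,\qquad\text{so that}\qquad \Pi+W\preceq2\Phi^*\preceq\Pi+W+\|\Theta\|^2I .
\]
Call $\Theta$ \emph{typical} if $\|\Theta\|\le3s$ and $\sigma_r(\Theta)\ge s/2$. Claim \ref{tools}(a), applied to $\Theta$ and to its first $r$ columns, shows that this fails w.p.\ at most $4e^{-cn}$. For typical $\Theta$ we have $\Phi^*\preceq I$ and $\lambda_r(2\Phi^*)\ge1+s/2$.

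Say that a projector $P$ \emph{fits} $(O,\Theta)$ if $\Theta$ is typical and $P$ is $\eps$-accurate for this $\Phi^*$. In that case
\[
\tr(PW)-\tr(P\Pi^\perp)\ge r(s/2-2\eps-9s^2)\ge rs/4 .
\]
Since $\|W\|\le3s$, a projector that fits satisfies
\begin{equation}\label{fit}
\tr(PW)\ge rs/4\qquad\text{and}\qquad\tr(P\Pi^\perp)\le3rs .
\end{equation}

\subsection{The resampling attack}
Split the nodes into $J=\lceil1/\tau\rceil$ groups of size at most $\tau L$. Let $M_j$ be the honest messages of group $j$, and $M_{-j}$ those of all other nodes. In \emph{attack $j$}, group $j$ discards $M_j$. It sends instead a fresh draw from the conditional law of $M_j$ given $M_{-j}$ and the shared coins, computed under the prior.

Now run the protocol \emph{without} any attack, and let $P=UU^\top$ be its output. For each $j$, use fresh random seeds to draw two independent copies of $(O,\Theta)$ from the posterior given $M_{-j}$ and the shared coins. Let $\Pi_j,\Pi_j'$ be their range projectors.

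Under attack $j$, the forged messages and the true parameters are conditionally independent given $M_{-j}$ and the shared coins. In the honest run, the same holds for the true $M_j$ and a posterior copy, with the same two conditional laws. Hence $P$ and a posterior copy have the same joint law as the output and the true parameters under attack $j$. So $P$ fails to fit a given copy w.p.\ at most $\tau/10+4e^{-cn}$. The same bound holds for the true parameters, because honest behavior is a permitted attack. We have $(2J+1)\tau/10\le0.32$, $J\le L$ and $n\ge C\log L$. Thus, w.p.\ at least $0.6$, the projector $P$ fits the true parameters and all $2J$ copies.

Let $K_j$ project onto the eigenvectors of $\Pi_j+\Pi_j'$ with eigenvalue above $3/2$. Then $K_j^\perp\preceq2(\Pi_j^\perp+\Pi_j'^\perp)$. If $P$ fits both copies, \eqref{fit} gives $\tr(PK_j^\perp)\le12rs$.

Short messages force $K_j$ to have low rank. Fix the shared coins and let $p_m=\Pr(M_{-j}=m)$. The posterior given $m$ is at most $1/p_m$ times the prior. By Lemma \ref{angles} and $\min(1,x)\le\sqrt x$,
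\[
\Pr(\operatorname{rank}K_j\ge k)\le\sum_mp_m\min\big(1,\,p_m^{-2}e^{-cnk}\big)\le2^{Lb}e^{-cnk/2}.
\]
Take $k=\lceil CLb/n\rceil$, with $C$ so large that this is at most $2^{-Lb}\le0.1/J$. Define the event
\[
\mathcal E=\big\{\operatorname{rank}K_j\le k\ \text{ and }\ \tr(PK_j^\perp)\le12rs\ \text{ for all }j\big\}.
\]
We have shown that
\begin{equation}\label{half}
\Pr\big(\mathcal E\text{ holds and }P\text{ fits the true }(O,\Theta)\big)\ge1/2 .
\end{equation}
All coins and seeds are independent of the parameters and the data, so we can fix values for them that preserve \eqref{half}. From now on $U$ and $\mathcal E$ are determined by the data, and $K_j$ is determined by the data outside group $j$.

Let $u$ be a uniformly random column of $U$, let $\zeta\sim N(0,I_n)$ be independent of everything else, and define
\[
z=\sqrt n\,\mathbf 1_{\mathcal E}\,u+\zeta .
\]

\subsection{Resilience limits the information in $z$}
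Collect the vectors $x$ and $y$ of all $q$ samples into $d\times q$ matrices $X$ and $Y$. Let $Y_j$ be the columns of $Y$ held by group $j$. Until \eqref{up}, we condition on a value of $(O,X)$.

Then $\Theta\to Y\to z$ is a Markov chain, and $(\Theta,Y)$ is jointly Gaussian. Its largest squared canonical correlation is $\kappa/(1+\kappa)$, where $\kappa=s^2\|X\|^2/d$. Also $I(z;Y)=I(z;\Theta)+I(z;Y\mid\Theta)<\infty$. Claim \ref{tools}(d) therefore gives the first inequality in
\[
I(z;\Theta)\le\kappa\,I(z;Y\mid\Theta)\le\kappa\sum_{j=1}^JI(z;Y_j\mid Y_{-j},\Theta).
\]
The second follows from the chain rule, because the $Y_j$ are independent given $\Theta$.

Given $Y_{-j}$, the projector $K_j$ is fixed. If its rank exceeds $k$, then $z=\zeta$ carries no information. Otherwise, the signal $\sqrt n\,\mathbf 1_{\mathcal E}u$ has energy at most $n$ in the range of $K_j$. By the definition of $\mathcal E$, it has conditional mean energy at most $12ns$ in the orthogonal complement. The Gaussian maximum entropy bound on these two subspaces gives
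\[
I(z;Y_j\mid Y_{-j},\Theta)\le\tfrac k2\log(1+n/k)+6ns=\tfrac n2\,\phi(k/n)+6ns .
\]
Now average over $(O,X)$. Since $q\ge n$, Claim \ref{tools}(a) gives $\E\kappa\le Cs^2q/n$. Since $b\ge n$, we have $\phi(k/n)\le C\phi(Lb/n^2)$. Hence
\begin{equation}\label{up}
I(z;\Theta\mid O,X)\le\frac{Cq\eps^2}\tau\big(\eps+\phi(Lb/n^2)\big).
\end{equation}

\subsection{Accuracy forces information into $z$}
Consider the event $\mathcal F=\{z^\top Wz\ge ns/16,\ \|z\|^2\le9n\}$. On the event in \eqref{half}, the variable $u^\top Wu$ is at most $3s$. By \eqref{fit}, its mean over the choice of column is at least $s/4$. So it is at least $s/8$ with conditional probability at least $1/24$. On the same event,
\[
z^\top Wz=n\,u^\top Wu+2\sqrt n\,\zeta^\top Wu+\zeta^\top W\zeta .
\]
Since $\tr W=0$ and $\|W\|\le3s$, the last two terms together have mean zero and variance at most $54ns^2$. By Chebyshev's inequality, applied to them and to $\|\zeta\|^2$, we get $\Pr(\mathcal F)\ge1/100$ for large $n$.

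Suppose instead that $\Theta$ is replaced, in the definition of $W$, by a copy independent of $(z,O,X)$. Given $(z,O)$, the variable $z^\top Wz$ is then a centered Gaussian with variance at most $\|z\|^4s^2/d$. So $\mathcal F$ has probability at most $e^{-cn}$.

The true $\Theta$ is independent of $(O,X)$. Data processing for relative entropy, applied to the indicator of $\mathcal F$, gives
\[
I(z;\Theta\mid O,X)=I(z,O,X;\Theta)\ge\frac{cn}{100}-\log2 .
\]
For large $n$ this is at least a constant times $n$. Comparing it with \eqref{up} proves the theorem. \qed

\section{Conclusions and Open Questions}\label{concl}
Without a singular value gap, the good nodes must give up some accuracy in order to agree with one another. For one round of short messages and a constant number of nodes, this raises the sample size for Byzantine-resilient Gaussian PCA from $O(n/\eps^2)$ to $\Theta(n/\eps^3)$. A shared random start and a smooth spectral filter attain this rate.

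\subsection{Open Questions}
When $L$ grows, our upper and lower bounds on the total sample size differ by a factor $L/\tau$, apart from the dependence on the failure probability. Can a finer aggregation rule close this? We also do not know whether Theorem \ref{lower} is tight for messages of between about $\eps n^2$ and $n^2$ bits, or whether the logarithm in Theorem \ref{power} is needed. Finally, Algorithm \ref{alg} relies on shared coins. The message length needed without them is open.

\end{document}
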